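\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Estimating the Spectral Density of Large Noisy Matrices\\
at the Optimal Rate, with One Product per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a large matrix are often wanted when the matrix is available only through noisy products with vectors, as when a Hessian is evaluated on mini-batches. We consider a symmetric $D\times D$ matrix of norm at most one, and $N$ independent unbiased samples of it whose variance in every direction is at most a known $\sigma^2$. Each sample may be multiplied by a single vector. We show that the spectral density can be estimated with expected Wasserstein-1 error $O(\sigma/\sqrt N+1/N+1/\sqrt D)$. When $\sigma^{-2}\le N\le\sigma^2D$, this is the minimax rate even among estimators that see every entry of every sample. In that range the same estimate is minimax, up to an absolute constant, for the trace of every continuous function of the matrix. For polynomially larger $D$, the rate extends to the Wasserstein-$p$ distance for all $p<2$, and to $p=2$ up to logarithms. For sufficiently smooth functions we also give an exactly unbiased trace estimator. For symmetric samples and $D\gg N$, its error agrees to first order with that of diagonalizing the sample mean. The method is a Chebyshev recursion that receives a fresh random probe at every step.
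\end{abstract}

\section{Introduction}

Many of the large matrices that arise in statistics and machine learning are averages. The Hessian of a loss function and the Fisher information of a model both have one term for each observation, and their eigenvalues describe the geometry of the fitting problem \citep{ghorbani}. Such a matrix is usually too large to store, and one exact product with a vector requires a sweep through all of the data. A product computed from a mini-batch is cheap and has the correct mean. We would like to know how well the spectrum can be determined from a given number of these cheap products.

For exact products the question is well understood. The trace estimator of \citet{skilling} and \citet{hutchinson}, applied to Chebyshev polynomials, gives the kernel polynomial method reviewed by \citet{weisse}. \citet{chen} and \citet{braverman} proved that Lanczos quadrature and Chebyshev moment matching reach Wasserstein-1 error $\delta$ with $O(1/\delta)$ products, once the dimension exceeds roughly $\delta^{-2}$. These bounds were refined by \citet{musco25} and \citet{bhatt}, who also gave lower bounds. \citet{musco26} showed that $\Omega(1/\delta)$ adaptive products remain necessary for large symmetric matrices.

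Our starting point is the treatment of noisy products by \citet{adams}. They observed that the Chebyshev recursion stays unbiased if every step uses an independent sample of the matrix. Combining this with a random polynomial order, they obtained unbiased estimates of a smoothed spectral density. The difficulty is the variance, for which their bound is exponential in the inverse squared width of the smoothing kernel. \citet{han} later optimized the distribution of the order, in the setting of exact products.

Polynomial cost can be recovered by suppressing the noise. The analysis of \citet{braverman} tolerates an error of a suitable power of $\delta$ in each product, which can be arranged by averaging. Alternatively, if each sample has variance $\sigma^2$, one can fix the mean of $\sigma^2/\delta^2$ samples and apply an exact method to it, much as \citet{jin} do with a sparsified graph. This takes $O(1/\delta+\sigma^2/\delta^3)$ products, the best guarantee for general noise that we know of in the literature, and it returns to each sample about $1/\delta$ times. By comparison, estimating one noisy number takes $\sigma^2/\delta^2$ samples.

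Several of our ingredients come from other subjects. Products of small independent perturbations have controlled second moments \citep{huang}, a fact that is also behind randomized Hamiltonian simulation \citep{campbell}. Averages of such products over selected index sets are incomplete $U$-statistics \citep{blom}, and \citet{kong} used products in increasing order to estimate the spectral moments of a covariance matrix. Driving a system with white noise and correlating its output with its input is a classical way to measure an impulse response \citep{lee}. Our way of combining resolutions is in the spirit of \citet{lepskii}. The goal itself, that one cheap pass should match the full-batch estimate, is modeled on averaged stochastic approximation \citep{polyak}.

This paper makes four contributions, all for independent unbiased samples with a known variance bound and a matrix of norm at most one. First, we show that $O(1/\delta+\sigma^2/\delta^2)$ products, one per sample, give expected Wasserstein-1 error $\delta$ whenever the dimension is at least a constant multiple of $\delta^{-2}$. There are no logarithmic factors and no further assumptions on the noise. Second, in polynomially larger dimension, we obtain the same rate in the Wasserstein-$p$ distance for every $p<2$, and lose only logarithms at $p=2$. These two results form Theorem~\ref{thm:main}. Third, we construct exactly unbiased estimators of smooth generalized traces. When the dimension is large compared with the number of samples, their leading error is that of the full sample mean (Theorem~\ref{thm:unbiased}). Finally, we show that the noise term cannot be improved for any continuous generalized trace, even with complete access to the samples (Theorem~\ref{thm:minimax}).

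\section{Problem Formulation}
\label{sec:problem}

Let $A\in\R^{D\times D}$ be symmetric, with eigenvalues $\lambda_d\in[-1,1]$ and orthonormal eigenvectors $u_d$. We write $\tau(M)=\tr(M)/D$. The spectral density and the normalized generalized traces of $A$ are
\begin{equation}
\psi=\frac1D\sum_{d=1}^D\delta_{\lambda_d}\,,\qquad
\tau(f(A))=\int f\,d\psi\,.
\end{equation}
The samples $\hat A_1,\hat A_2,\ldots$ are independent real random matrices satisfying
\begin{equation}
\label{eq:noise}
\E\hat A_n=A\,,\qquad
\E\|(\hat A_n-A)v\|^2\le\sigma^2\|v\|^2\quad\text{for all }v\in\R^D.
\end{equation}
They need not be symmetric, bounded or identically distributed. An estimator knows $\sigma$. It chooses a vector $v_n$ using its earlier observations and its own randomness, and then observes $\hat A_nv_n$. It has no other access to $\hat A_n$.

The Wasserstein distance $W_p(\psi,\psi')$ is the least value of $(\E|X-X'|^p)^{1/p}$ over couplings of $X\sim\psi$ and $X'\sim\psi'$. For two spectral densities it is the normalized $\ell_p$ distance between the sorted lists of eigenvalues. For a budget of $N$ samples we put
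\begin{equation}
\eps=\frac{\sigma}{\sqrt N}+\frac1N\,,\qquad \Lambda=\log(2+1/\eps)\,.
\end{equation}
The symbol $\lesssim$ hides an absolute constant.

It is useful to have a benchmark. Suppose that we could store the sample mean $\bar A=N^{-1}\sum_{n\le N}\hat A_n$ and compute its spectral density $\bar\psi$ exactly. The following standard bounds describe the result. The first is due to \citet{hoffman}.

\begin{proposition}
\label{prop:benchmark}
If the samples are symmetric, then $\E W_2^2(\bar\psi,\psi)\le\sigma^2/N$. If also $|f''|\le 2$ on $\R$, then
\[
\E\big|\tau(f(\bar A))-\tau(f(A))-\tau\big(f'(A)(\bar A-A)\big)\big|\le\sigma^2/N\,.
\]
\end{proposition}
\begin{proof}
Let $(\bar\lambda_e,\bar u_e)$ be the eigenpairs of $\bar A$. The weights $(u_d^\T\bar u_e)^2/D$ couple $\psi$ and $\bar\psi$. Under this coupling, $(\bar\lambda_e-\lambda_d)^2$ has mean $\tau((\bar A-A)^2)$, whose expectation is at most $\sigma^2/N$. Also $f'(\lambda_d)(\bar\lambda_e-\lambda_d)$ has mean $\tau(f'(A)(\bar A-A))$. The second claim now follows from Taylor's theorem.
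\end{proof}

Our whole budget equals the cost of one product with $\bar A$, and we aim to match this benchmark within it.

We use Chebyshev polynomials of $A/2$, which keeps the spectrum away from the ends of the Chebyshev interval. Write $\lambda_d=2\cos\theta_d$ with $\theta_d\in[\pi/3,2\pi/3]$, so that $T_k(A/2)$ has eigenvalues $\cos k\theta_d$. The polynomials of the second kind are given by $S_{-1}=0$, $S_0=I$ and $S_{k+1}=AS_k-S_{k-1}$. The eigenvalues of $S_k$ are $\sin((k+1)\theta_d)/\sin\theta_d$. It follows that, for $k\ge1$ and $j,l\ge0$,
\begin{equation}
\label{eq:cheb}
\|S_j\|^2\le\tfrac43\,,\qquad
S_k-S_{k-2}=2T_k(A/2)\,,\qquad
S_jS_l-S_{j-1}S_{l-1}=S_{j+l}\,.
\end{equation}

\section{Randomized Chebyshev Polynomials on Sliding Windows}
\label{sec:windows}

A \emph{run} of length $K$ and batch size $b$ divides $Kb$ samples into $K$ consecutive batches. Write the mean of batch $t$ as $A+E_t$. Multiplying a vector by this mean uses each sample in the batch once. The $E_t$ are independent, have mean zero, and satisfy
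\[
\E\|E_tv\|^2\le s^2\|v\|^2\,,\qquad s^2=\sigma^2/b\,.
\]
We call the run \emph{stable} if $Ks^2\le1$.

In the recursion of \citet{adams}, the estimate of the $k$th polynomial depends only on the first $k$ steps. The low orders, which matter most in the Wasserstein distance, then see very little of the data. We instead start a recursion at every step. For $1\le j\le K+1$, let $G_{t,j}=0$ for $t<j$, and
\begin{equation}
G_{j,j}=I\,,\qquad G_{t+1,j}=(A+E_t)G_{t,j}-G_{t-1,j}\quad(j\le t\le K)\,.
\end{equation}
Thus $G_{l,j}$ depends only on $E_j,\ldots,E_{l-1}$. Section~\ref{sec:probes} shows how to run all of these recursions for the price of one.

The difference $G_{t,j}-S_{t-j}$ satisfies the noiseless recursion with source term $E_tG_{t,j}$. It also satisfies the noisy recursion with source term $E_tS_{t-j}$. Solving each, we find that for $l\ge j-1$,
\begin{equation}
\label{eq:duhamel}
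G_{l,j}-S_{l-j}=\sum_{t=j}^{l-1}S_{l-1-t}E_tG_{t,j}
=\sum_{t=j}^{l-1}G_{l,t+1}E_tS_{t-j}\,.
\end{equation}

\begin{lemma}
\label{lem:stable}
In a stable run, $\E\|G_{l,j}v\|^2\le6\|v\|^2$ for all $l$, $j$ and all fixed $v$.
\end{lemma}
\begin{proof}
The terms of the first sum in \eqref{eq:duhamel} are martingale differences. Hence $g_l=\E\|G_{l,j}v\|^2$ satisfies $g_l\le\frac43\big(\|v\|^2+s^2\sum_{t=j}^{l-1}g_t\big)$. By induction, for $l\ge j$,
\[
g_l\le\tfrac43\big(1+\tfrac43s^2\big)^{l-j}\|v\|^2\le\tfrac43e^{4/3}\|v\|^2\le6\|v\|^2\,.\qedhere
\]
\end{proof}

For $j\ge0$ and $k\ge1$ with $j+k\le K$, we attach to the window of batches $j+1,\ldots,j+k$ the number
\begin{equation}
H_{j,k}=\tfrac12\,\tau\big(G_{j+k+1,\,j+1}-G_{j+k,\,j+2}\big)\,.
\end{equation}
This is the normalized trace of the transfer matrix across the window, a matrix version of the discriminant of a periodic Jacobi operator \citep{teschl}. The reason for this choice is that every batch in the window has the same first-order effect on it. The next lemma gives an exact expansion, which reduces the analysis to one eigenvalue at a time even though the noise need not commute with $A$.

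\begin{lemma}
\label{lem:expansion}
In a stable run there are real random variables $z^d_{t,t'}$, for $1\le t\le t'\le K$ and $1\le d\le D$, such that for every window
\begin{equation}
\label{eq:expansion}
H_{j,k}=\frac1D\sum_{d=1}^D\Big[\cos k\theta_d+\sum_{j<t\le t'\le j+k}z^d_{t,t'}\sin\big((k-t'+t)\theta_d\big)\Big]\,.
\end{equation}
For each $d$, these variables have mean zero and are pairwise uncorrelated. Moreover
\[
\E(z^d_{t,t})^2\le s^2/3\,,\qquad \E(z^d_{t,t'})^2\le2s^4\quad(t<t')\,.
\]
In particular, $\E H_{j,k}=\tau(T_k(A/2))$.
\end{lemma}
\begin{proof}
Put $Z_{t,t}=E_t$, and $Z_{t,t'}=E_{t'}G_{t',t+1}E_t$ for $t<t'$. Substituting the second identity of \eqref{eq:duhamel} into the first groups the terms by their earliest and latest noise factors:
\[
G_{l,j}=S_{l-j}+\sum_{j\le t\le t'<l}S_{l-1-t'}Z_{t,t'}S_{t-j}\,.
\]
Apply this to both terms of $H_{j,k}$. By cyclicity of the trace, a pair $j<t\le t'\le j+k$ contributes
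\[
\tfrac12\,\tau\big((S_{t-j-1}S_{j+k-t'}-S_{t-j-2}S_{j+k-t'-1})Z_{t,t'}\big)
=\tfrac12\,\tau\big(S_{k-1-t'+t}Z_{t,t'}\big)\,.
\]
Here we used \eqref{eq:cheb}, and $S_{-1}=0$ accounts for the pairs that touch an end of the window. Evaluating the trace in the eigenbasis gives \eqref{eq:expansion} with
\begin{equation}
\label{eq:z}
z^d_{t,t'}=\frac{u_d^\T Z_{t,t'}u_d}{2\sin\theta_d}\,.
\end{equation}

The matrix $Z_{t,t'}$ depends only on $E_t,\ldots,E_{t'}$, and it is linear in each of $E_t$ and $E_{t'}$. So it has mean zero. Two distinct pairs differ in their first or last index. In the product of the two corresponding variables, the earliest or the latest noise matrix therefore occurs exactly once, and the product has mean zero. Finally, for $t<t'$ the three factors of $Z_{t,t'}$ are independent, so Lemma~\ref{lem:stable} gives $\E\|Z_{t,t'}u_d\|^2\le6s^4$. The variance bounds follow from $(2\sin\theta_d)^2\ge3$.
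\end{proof}

\subsection{Skilling-Hutchinson Estimation of All Windows at Once}
\label{sec:probes}

Draw independent standard Gaussian vectors $x_1,\ldots,x_{K+1}$ and compute
\begin{equation}
\label{eq:driven}
y_0=0\,,\qquad y_1=x_1\,,\qquad y_{t+1}=(A+E_t)y_t-y_{t-1}+x_{t+1}\,.
\end{equation}
This uses one product per sample. By linearity $y_l=\sum_jG_{l,j}x_j$, so all of the recursions are superposed in a single vector. They can be separated again because independent probes are nearly orthogonal in high dimension. Define
\begin{equation}
\label{eq:Hhat}
\hat H_{j,k}=\frac{x_{j+1}^\T y_{j+k+1}-x_{j+2}^\T y_{j+k}}{2D}\,.
\end{equation}

\begin{lemma}
\label{lem:probes}
The conditional mean of $\hat H_{j,k}$ given the samples is $H_{j,k}$. In a stable run, for each $k$ and any fixed real weights $c_j$,
\[
\E\Big(\sum_{j=0}^{K-k}c_j(\hat H_{j,k}-H_{j,k})\Big)^2\le\frac{12(K+1)}{D}\sum_jc_j^2\,.
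\]
\end{lemma}
\begin{proof}
Given the samples, $x_j^\T y_l$ has mean $\tr G_{l,j}$, which proves the first claim. The sum $\sum_jc_jx_{j+1}^\T y_{j+k+1}$ is a quadratic form in the Gaussian vector $(x_1,\ldots,x_{K+1})$. Its matrix has the block $c_jG_{j+k+1,n}$ in position $(j+1,n)$. The variance of a Gaussian quadratic form is at most twice the squared Frobenius norm of its matrix. By Lemma~\ref{lem:stable}, the expected conditional variance is therefore at most $12(K+1)D\sum_jc_j^2$. The same bound holds for $\sum_jc_jx_{j+2}^\T y_{j+k}$. Adding the two root mean square errors and dividing by $2D$ completes the proof.
\end{proof}

An average over about $K$ windows thus has probe variance $O(1/D)$, as a single Skilling-Hutchinson estimate does.

\section{Estimation of the Spectral Density}
\label{sec:density}

We now estimate the distribution function of the angles, $F(\omega)=\#\{d:\theta_d\le\omega\}/D$. The main step is to separate two kinds of error. A horizontal error moves eigenvalues by about one resolution width, which is harmless. A vertical error misplaces mass over longer distances, and we show that it is of second order in the noise.

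\subsection{Jackson Smoothing}

Fix integers $m,r\ge2$, and put $K=rm$ and $w=2\pi/m$. Take the probability mass function of a sum of $r$ independent uniform variables on $\{0,\ldots,m-1\}$. Rescale it to a sequence $(a_j)_{j\in\mathbb Z}$ with $\sum_ja_j^2=1$, and let $P(u)=\sum_ja_je^{iju}$. Then $|P|^2/2\pi$ is a Jackson kernel.

The mass function has at most $K$ nonzero terms, so the rescaling factor is at most $\sqrt K$. It is bounded by $1/m$, and its increments are bounded by $1/m^2$. With $\alpha=\sqrt K/m$, we therefore have $\alpha^2K=r^2$ and
\begin{equation}
\label{eq:taper}
0\le a_j\le\alpha\,,\qquad |a_{j+1}-a_j|\le\frac{\alpha}{m}\,,\qquad
|P(u)|\le\sqrt K\Big(\frac{w}{2|u|}\Big)^r\quad(0<|u|\le\pi)\,.
\end{equation}
The last bound uses $|\sin(u/2)|\ge|u|/\pi$. Since $Kw=2\pi r$, it implies
\begin{equation}
\label{eq:tail}
\xi:=\frac1{2\pi}\int_{w<|u|\le\pi}u^2|P(u)|^2\,du\le\frac{K\,4^{-r}w^3}{\pi(2r-3)}\le4^{1-r}w^2\,.
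\end{equation}

We weight each window by the values of $a$ at its two ends, and define
\begin{equation}
\label{eq:Fhat}
\hat F(\omega)=\frac\omega\pi+\frac2\pi\sum_{k=1}^K\frac{\sin k\omega}{k}\sum_{j=0}^{K-k}a_ja_{j+k}\hat H_{j,k}\,,\qquad0\le\omega\le\pi\,.
\end{equation}
For a distribution function $\Phi$, we measure vertical error by
\begin{equation}
\label{eq:loss}
L(\Phi)=\int_0^\pi\dist\big(\hat F(\omega),\,[\Phi(\omega-w),\Phi(\omega+w)]\big)\,d\omega\,.
\end{equation}

\subsection{Bounding the Effect of the Noise}

Replace $\hat H$ by $H$ in \eqref{eq:Fhat} and insert \eqref{eq:expansion}. The result is $D^{-1}\sum_d(F_d+R_d)$. Here $F_d$ collects $\omega/\pi$, the cosine terms and the terms with $t=t'$, while $R_d$ collects the terms with $t<t'$. In the next two proofs we fix $d$ and write $\theta=\theta_d$ and $z_{t,t'}=z^d_{t,t'}$.

\begin{lemma}
\label{lem:first}
Let $B_d(\omega)$ be the interval $[\mathbf 1\{\theta_d\le\omega-w\},\,\mathbf 1\{\theta_d\le\omega+w\}]$. In a stable run,
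\[
\E\int_0^\pi\dist\big(F_d(\omega),B_d(\omega)\big)\,d\omega\lesssim rs^2+4^{-r}/m\,.
\]
\end{lemma}
\begin{proof}
Put $\varphi_j=\sum_{t\le j}z_{t,t}$ and $Q(u)=i\sum_ja_j\varphi_je^{iju}$. Consider the $2\pi$-periodic function
\begin{align*}
\rho(u)&=\frac{|P(u)+Q(u)|^2-|Q(u)|^2}{2\pi}\\
&=\frac1{2\pi}+\frac1\pi\sum_{k\ge1}\sum_ja_ja_{j+k}\big(\cos ku-(\varphi_{j+k}-\varphi_j)\sin ku\big)\,.
\end{align*}
Integrating term by term shows that
\[
\int_{-\omega-\theta}^{\omega-\theta}\rho(u)\,du
=\frac\omega\pi+\frac2\pi\sum_{k\ge1}\frac{\sin k\omega}{k}\sum_ja_ja_{j+k}\big(\cos k\theta+(\varphi_{j+k}-\varphi_j)\sin k\theta\big)=F_d(\omega)\,.
\]
The function $\rho$ has total mass one on the circle. Its negative part has mass at most
\[
q=\frac1{2\pi}\int_{-\pi}^\pi|Q(u)|^2\,du=\sum_ja_j^2\varphi_j^2\,.
\]
Hence $-q\le F_d(\omega)\le1+q$. When $|\omega-\theta|<w$ we have $B_d(\omega)=[0,1]$, so these $\omega$ contribute at most $2wq$.

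If $\omega\le\theta-w$, then $0\in B_d(\omega)$, and the arc of integration stays at distance at least $\theta-\omega$ from $0$ on the circle. If $\omega\ge\theta+w$, then $1\in B_d(\omega)$, and the complementary arc stays at distance at least $\omega-\theta$ from $0$. In both cases the distance in the statement is at most the integral of $|\rho|$ over $|\omega-\theta|\le|u|\le\pi$. These $\omega$ therefore contribute at most $2\int_{w<|u|\le\pi}|u|\,|\rho(u)|\,du$. For $|u|>w$,
\[
2\pi|u|\,|\rho|\le|u|\,|P|^2+2|u|\,|P|\,|Q|\le\frac{2u^2|P|^2}{w}+w|Q|^2\,.
\]
The whole integral is thus at most $4wq+4\xi/w$. Lemma~\ref{lem:expansion} gives $\E q\le Ks^2/3$, and the claim follows from \eqref{eq:tail} and $Kw=2\pi r$.
\end{proof}

For the remaining terms, a direct use of Parseval's identity would lose a factor $\sqrt K$. We need the fact that $R_d$ is concentrated near $\theta_d$.

\begin{lemma}
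\label{lem:second}
In a stable run, $\E\int_0^\pi|R_d(\omega)|\,d\omega\lesssim r^3s^2$.
\end{lemma}
\begin{proof}
Fix $t<t'$ and put $g=t'-t$. The coefficient of $z_{t,t'}$ in $R_d(\omega)$ is
\[
\frac2\pi\sum_k\eta_k\sin(k\omega)\sin((k-g)\theta)\,,\qquad
\eta_k=\frac1k\sum_{j=t'-k}^{t-1}a_ja_{j+k}\,,
\]
where $\eta_k=0$ unless $g<k\le K$. Let $Y_{t,t'}(u)=\sum_k\eta_ke^{iku}$. The coefficient is at most $(|Y_{t,t'}(\omega-\theta)|+|Y_{t,t'}(\omega+\theta)|)/\pi$ in absolute value. The $z_{t,t'}$ are uncorrelated, so bounding $\E|R_d(\omega)|$ by its root mean square gives
\begin{equation}
\label{eq:V}
\E\int_0^\pi|R_d(\omega)|\,d\omega\lesssim s^2\int_{-\pi}^\pi\sqrt{V(u)}\,du\,,\qquad V=\sum_{t<t'}|Y_{t,t'}|^2\,.
\end{equation}

For $k>g$ write $\eta_k=(1-g/k)M_k$, where $M_k\in[0,\alpha^2]$ is the mean of the $k-g$ products in the sum. To pass from $M_k$ to $M_{k+1}$, we replace each $a_{j+k}$ by $a_{j+k+1}$ and then append one product. By \eqref{eq:taper}, the first step changes the mean by at most $\alpha^2/m$. Consecutive products differ by at most $2\alpha^2/m$, so the second step changes it by at most $2\alpha^2/m$. Therefore
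\[
|\eta_{k+1}-\eta_k|\le\alpha^2\Big(\frac{g}{k(k+1)}+\frac3m\Big)\qquad(g\le k\le K)\,,
\]
where the case $k=g$ follows from $\eta_{g+1}\le\alpha^2/(g+1)$. All other increments vanish. Using $K/m^2=r^2/K\le r^2/g$, we obtain
\[
\sum_k\eta_k^2\le\alpha^4K\,,\qquad\sum_k(\eta_{k+1}-\eta_k)^2\le20\,\alpha^4r^2/g\,.
\]
By Parseval's identity and $|u|\le\frac\pi2|1-e^{iu}|$, these bound $\int|Y_{t,t'}|^2$ and $\int u^2|Y_{t,t'}|^2$ up to constants, with integrals taken over $[-\pi,\pi]$. H\"older's inequality then gives
\[
\int|u|^{3/2}|Y_{t,t'}(u)|^2\,du\lesssim(\alpha^4K)^{1/4}(\alpha^4r^2/g)^{3/4}\,.
\]
There are at most $K$ pairs for each $g$, and $\sum_{g\le K}g^{-3/4}\le4K^{1/4}$. Summing over pairs,
\[
\int\big(K^{-3/2}+|u|^{3/2}\big)V(u)\,du\lesssim\alpha^4r^{3/2}K^{3/2}\,.
\]
Since $\int(K^{-3/2}+|u|^{3/2})^{-1}du\lesssim K^{1/2}$, the Cauchy--Schwarz inequality yields $\int\sqrt V\lesssim\alpha^2Kr^{3/4}\le r^3$. Now apply \eqref{eq:V}.
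\end{proof}

\begin{proposition}
\label{prop:band}
In a stable run of length $K=rm$ and batch size $b$,
\[
\E L(F)\lesssim\frac{r^3\sigma^2}{b}+\frac{4^{-r}}{m}+\frac{r}{\sqrt D}\,.
\]
\end{proposition}
\begin{proof}
We have $\sum_j(a_ja_{j+k})^2\le\alpha^2=r^2/K$. By Lemma~\ref{lem:probes}, replacing $\hat H$ by $H$ changes each inner sum of \eqref{eq:Fhat} by $O(r/\sqrt D)$ in root mean square. The sines are orthogonal on $[0,\pi]$ and $\sum_kk^{-2}$ is finite, so the expected change of $\hat F$ in $L^1$ is $O(r/\sqrt D)$. The interval $[F(\omega-w),F(\omega+w)]$ is the average of the intervals $B_d(\omega)$. The distance from a point to an interval is jointly convex in the point and the endpoints. It remains to average Lemmas~\ref{lem:first} and~\ref{lem:second} over $d$.
\end{proof}

\subsection{Combining Runs of Different Resolutions}

One run is enough for the Wasserstein-1 distance. Larger $p$ penalizes distant mass more heavily, and for this we add shorter runs, which have wider horizontal tolerance and smaller vertical error. They can be combined because the same coupling serves at every resolution.

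\begin{lemma}
\label{lem:coupling}
Let $\Phi$ be the distribution function of a probability measure on $[\pi/3,2\pi/3]$. Let $X=F^{-1}(U)$ and $X'=\Phi^{-1}(U)$, with $U$ uniform on $(0,1)$. Then for every run and every value of $\hat F$,
\[
\E_U\big(|X-X'|-2w\big)_+\le L(F)+L(\Phi)\,.
\]
\end{lemma}
\begin{proof}
The distance between the intervals $[F(\omega-w),F(\omega+w)]$ and $[\Phi(\omega-w),\Phi(\omega+w)]$ is
\[
\big(\Phi(\omega-w)-F(\omega+w)\big)_++\big(F(\omega-w)-\Phi(\omega+w)\big)_+\,.
\]
It is at most the sum of their distances from $\hat F(\omega)$. The first term is the probability that $X'+w\le\omega<X-w$, so its integral over $[0,\pi]$ is $\E_U(X-X'-2w)_+$. The second term is symmetric.
\end{proof}

\begin{algorithm}[t]
\caption{Spectral Density Estimation with One Product per Sample}
\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $N$ and noise bound $\sigma$ with $\eps\le1/32$, exponent $p\in[1,2]$
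\Ensure A probability measure $\hat\psi$ on $[-1,1]$
\State $m_0\gets$ the largest power of two not exceeding $1/(16\eps)$
\State $h_{\max}\gets0$ if $p=1$, and $\log_2m_0-1$ otherwise
\For{$h\gets0$ to $h_{\max}$}
\State $m_h\gets2^{-h}m_0$,\quad $r_h\gets h+2$,\quad $b_h\gets\lfloor N/(r_h^3m_h)\rfloor$,\quad $w_h\gets2\pi/m_h$
\State Run \eqref{eq:driven} on fresh samples, with length $r_hm_h$ and batch size $b_h$
\State Form $\hat F$ by \eqref{eq:Hhat} and \eqref{eq:Fhat}, and let $L_h$ be its loss \eqref{eq:loss}
\EndFor
\State Find a distribution $\hat\Phi$ on $[\pi/3,2\pi/3]$ minimizing $J=\sum_hw_h^{p-1}L_h$ to within $\eps^2$
\State \Return the law of $2\cos X'$, where $X'\sim\hat\Phi$
\end{algorithmic}
\end{algorithm}

The complete procedure is Algorithm~\ref{alg:main}. If $\eps>1/32$, it returns any probability measure on $[-1,1]$. The minimization is convex and does not involve the matrix. It can be carried out on a finite grid, since moving all mass by at most $\zeta$ changes each $L_h$ by at most $2\zeta$. Apart from the products and their batch averages, a run of length $K$ takes $O(K^2D)$ operations and stores $O(K)$ vectors. A constant number of vectors is enough if the probes can be regenerated.

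\begin{theorem}
\label{thm:main}
Let $A$ be symmetric with $\|A\|\le1$, and let the samples be independent and satisfy \eqref{eq:noise}. Algorithm~\ref{alg:main} uses at most $N$ samples and multiplies each by one vector. When it is run with exponent $p$, its output satisfies
\begin{align*}
\E W_1(\hat\psi,\psi)&\le C\big(\eps+D^{-1/2}\big)&&\text{if }p=1\,,\\
\E W_p^p(\hat\psi,\psi)&\le C_p\big(\eps^p+\Lambda D^{-1/2}\big)&&\text{if }1<p<2\,,\\
\E W_2^2(\hat\psi,\psi)&\le C\big(\Lambda^7\eps^2+\Lambda D^{-1/2}\big)&&\text{if }p=2\,.
\end{align*}
Here $\eps=\sigma/\sqrt N+1/N$ and $\Lambda=\log(2+1/\eps)$. The constant $C$ is absolute, and $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
Since $W_p\le2$, we may assume $\eps\le1/32$. Then $m_h\ge2$ for all $h$, and $1/(32\eps)<m_0\le1/(16\eps)$.

Run $h$ uses at most $N/r_h^2$ samples, and $\sum_{h\ge0}(h+2)^{-2}<1$, so the budget is respected. We have $(h+2)^32^{-h}\le16$ and $m_0\le N/16$. Hence $N/(r_h^3m_h)\ge1$, and so $b_h\ge N/(2r_h^3m_h)$. Consequently
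\[
\frac{\sigma^2}{b_h}\le2r_h^3m_h\eps^2\le r_h^32^{-h}\eps\,,\qquad
\frac{r_hm_h\sigma^2}{b_h}\le\frac{2(h+2)^44^{-h}}{256}<1\,.
\]
Every run is therefore stable, and Proposition~\ref{prop:band} gives
\begin{equation}
\label{eq:level}
\E L_h(F)\lesssim r_h^62^{-h}\eps+r_hD^{-1/2}\,,\qquad\text{while}\quad w_h\le64\pi\,2^h\eps\,.
\end{equation}

Let $(X,X')$ be the coupling of Lemma~\ref{lem:coupling} with $\Phi=\hat\Phi$. The map $\theta\mapsto2\cos\theta$ is $2$-Lipschitz, so $W_p^p(\hat\psi,\psi)\le4\,\E_U|X-X'|^p$. By construction, $J(\hat\Phi)\le J(F)+\eps^2$.

For $p=1$, Lemma~\ref{lem:coupling} gives $\E_U|X-X'|\le2w_0+2L_0(F)+\eps^2$. The first bound follows from \eqref{eq:level}.

For $1<p\le2$ and $0\le x\le\pi/3$, we claim that
\[
x^p\le(4w_0)^p+16\sum_hw_h^{p-1}(x-2w_h)_+\,.
\]
Indeed, the widths double up to $w_{h_{\max}}=\pi$. So if $x>4w_0$, there is an $h$ with $4w_h<x\le8w_h$, and then $x^p\le(8w_h)^{p-1}\cdot2(x-2w_h)$. Applying Lemma~\ref{lem:coupling} to each run, we get
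\[
\E_U|X-X'|^p\le(4w_0)^p+32J(F)+16\eps^2\,.
\]
By \eqref{eq:level},
\[
\E J(F)\lesssim\eps^p\sum_{h=0}^{h_{\max}}(h+2)^62^{-(2-p)h}+\frac{h_{\max}+2}{\sqrt D}\sum_{h=0}^{h_{\max}}w_h^{p-1}\,.
\]
We have $h_{\max}+2\lesssim\Lambda$, and the second sum is at most $\pi/(1-2^{1-p})$. The first sum is bounded in terms of $p$ when $p<2$, and is $O(\Lambda^7)$ when $p=2$.
\end{proof}

The larger exponents matter for discontinuous statistics such as the index, the fraction of negative eigenvalues. For any $g>0$, Markov's inequality shows that the indices of $\hat\psi$ and $\psi$ differ by at most $\psi([-g,g])+W_2^2(\hat\psi,\psi)/g^2$. For fixed $\sigma$ and a fixed spectral gap at zero, the expected error in the index is thus $O(1/N+1/\sqrt D)$ up to logarithms.

\section{Unbiased Estimation of Generalized Traces}
\label{sec:unbiased}

We return to the goal of \citet{adams}, which was exact unbiasedness. Suppose that
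\begin{equation}
\label{eq:f}
f(\lambda)=\sum_{k\ge0}\gamma_kT_k(\lambda/2)\quad\text{on }[-1,1]\,,\qquad
\|f\|_*:=\sum_{k\ge1}k^{3/2}|\gamma_k|<\infty\,.
\end{equation}
Every function with three continuous derivatives on $[-1,1]$ has such an expansion, obtained by extending it to $[-2,2]$. We estimate the low orders from one run. For the high orders we use importance sampling as in \citet{adams}, choosing the probabilities to balance cost against variance as in \citet{rhee}.

\begin{theorem}
\label{thm:unbiased}
Let $A$ and the samples be as in Theorem~\ref{thm:main}, and let $f$ satisfy \eqref{eq:f}. For even $K\ge2$, put $N=K(\lfloor\sigma^2K\rfloor+1)$, and let $\bar A$ be the mean of the first $N$ samples. There is an estimator $\hat S$ that uses one product per sample, and at most $N(1+2/\sqrt K)$ samples in expectation, such that
\[
\hat S=\tau(f(A))+\tau\big(f'(A)(\bar A-A)\big)+\Delta\,,\qquad
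\E\Delta=0\,,\qquad
\sqrt{\E\Delta^2}\lesssim\|f\|_*\big(K^{-5/4}+D^{-1/2}\big)\,.
\]
In particular, $\E\hat S=\tau(f(A))$.
\end{theorem}
\begin{proof}
Perform a run of length $K$ and batch size $N/K$, which is stable. For $1\le k\le K/2$, let $\hat\mu_k$ be the average of $\hat H_{j,k}$ over $0\le j\le K-k$. It is unbiased for $\mu_k=\tau(T_k(A/2))$. For all $k\ge1$, define
\[
\ell_k=\frac k2\,\tau\big(S_{k-1}(\bar A-A)\big)=\frac1D\sum_d\sum_{t=1}^K\frac kK\,z^d_{t,t}\sin k\theta_d\,,
\]
where the second form comes from \eqref{eq:z}. Then $\sqrt{\E\ell_k^2}\le k/K$. Differentiating \eqref{eq:f} term by term gives $\sum_k\gamma_k\ell_k=\tau(f'(A)(\bar A-A))$.

For $k\le K/2$, let $\beta_{t,t'}$ be the fraction of the windows of length $k$ that contain both $t$ and $t'$. It is at most $2k/K$, and it vanishes if $t'-t\ge k$. Also $\beta_{t,t}=k/(K-k+1)$ for all but at most $2k$ values of $t$, and this differs from $k/K$ by at most $2k^2/K^2$. Hence
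\[
\sum_t(\beta_{t,t}-k/K)^2\lesssim k^3/K^2\,,\qquad\sum_{t<t'}\beta_{t,t'}^2\lesssim k^3/K\,.
\]
Apply Lemma~\ref{lem:expansion} for each $d$, the triangle inequality over $d$, and Lemma~\ref{lem:probes}. Since $s^2\le1/K$, this gives
\begin{equation}
\label{eq:moment}
\E(\hat\mu_k-\mu_k-\ell_k)^2\lesssim\frac{s^2k^3}{K^2}+\frac{s^4k^3}{K}+\frac1D\lesssim\frac{k^3}{K^3}+\frac1D\,.
\end{equation}

For the high orders, let $\Gamma=\sum_{k>K/2}k|\gamma_k|\le(K/2)^{-1/2}\|f\|_*$. If $\Gamma=0$, set $\hat S_{\rm tail}=0$. Otherwise put
\[
\pi_k=\frac{(K/2)^{3/2}|\gamma_k|}{k\Gamma}\qquad(k>K/2)\,,
\]
so that $\sum_k\pi_k\le(K/2)^{-1/2}\le1$. With probability $\pi_k$, perform a fresh run of length $k$ and batch size $\lfloor\sigma^2k\rfloor+1$, with all probes after the first two set to zero, and let $\hat S_{\rm tail}=\gamma_k\hat H_{0,k}/\pi_k$. With the remaining probability let $\hat S_{\rm tail}=0$.

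The fresh run is stable, and $\hat H_{0,k}$ still has mean $\mu_k$. It is a signed sum of four terms $x^\T Gx'/(2D)$, with $x,x'\in\{x_1,x_2\}$ and $G$ one of the matrices $G_{l,j}$. Lemma~\ref{lem:stable} gives $\E(x^\T Gx')^2\le6\,\E\|x\|^2\|x'\|^2\le18D^2$. Therefore
\[
\E\hat S_{\rm tail}=\sum_{k>K/2}\gamma_k\mu_k\,,\qquad
\E\hat S_{\rm tail}^2\lesssim\sum_{k:\,\pi_k>0}\frac{\gamma_k^2}{\pi_k}=\frac{\Gamma^2}{(K/2)^{3/2}}\lesssim\|f\|_*^2K^{-5/2}\,.
\]
Because $N\ge\max(K,\sigma^2K^2)$, the fresh run uses at most $k+\sigma^2k^2\le3Nk^2/K^2$ samples. Its expected cost is at most $3N(K/2)^{3/2}/K^2\le2N/\sqrt K$.

The estimator $\hat S=\gamma_0+\sum_{k=1}^{K/2}\gamma_k\hat\mu_k+\hat S_{\rm tail}$ then has
\[
\Delta=\sum_{k=1}^{K/2}\gamma_k(\hat\mu_k-\mu_k-\ell_k)+\big(\hat S_{\rm tail}-\E\hat S_{\rm tail}\big)-\sum_{k>K/2}\gamma_k\ell_k\,.
\]
All three terms have mean zero. The first is controlled by \eqref{eq:moment} and the second by the bound above. The third has root mean square at most $\Gamma/K\lesssim\|f\|_*K^{-3/2}$.
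\end{proof}

For fixed $\sigma>0$ we have $N\sim\sigma^2K^2$, so the remainder is $O(N^{-5/8}+D^{-1/2})$. When $D/N\to\infty$ this is $o(N^{-1/2})$, and $\hat S$ has the same linear term as the exact diagonalization in Proposition~\ref{prop:benchmark}. For identically distributed samples, in this limit,
\[
N\Var(\hat S)=\Var\big(\tau(f'(A)\hat A_1)\big)+o(1)\,.
\]

As an example, apply the von Mises series of \citet{adams} to $A/2$, with concentration $\kappa\ge1$. Its coefficients satisfy $|\gamma_k|\le I_k(\kappa)/I_0(\kappa)$. The numbers $e^{-\kappa}I_{|k|}(\kappa)$ form a probability distribution on $\mathbb Z$ with mean zero and variance $\kappa$, and $e^\kappa/I_0(\kappa)\lesssim\sqrt\kappa$. Hence $\|f\|_*\lesssim\kappa^{5/4}$, and $|f'|\lesssim\kappa$ on $[-1,1]$. Theorem~\ref{thm:unbiased} gives an unbiased estimate with variance
\[
O\Big(\frac{\kappa^2\sigma^2}{N}+\kappa^{5/2}\big(K^{-5/2}+D^{-1}\big)\Big)\,,
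\]
which is polynomial in $\kappa$ where the earlier bound was exponential.

\section{Optimality of the Estimator}
\label{sec:lower}

For continuous $f$ on $[-1,1]$, let $\omega_f(\delta)=\max_{|x-y|\le\delta}|f(x)-f(y)|$ be its modulus of continuity. The lower bound below is the usual two-point argument for a scalar mean. Its interest here is that Algorithm~\ref{alg:main} attains it for all $f$ at once.

\begin{theorem}
\label{thm:minimax}
Let $\sigma>0$, and let $f$ be continuous on $[-1,1]$. Take suprema over all symmetric $A$ with $\|A\|\le1$ and all independent samples satisfying \eqref{eq:noise}.
\begin{enumerate}
\item[(a)] For all $N$ and $D$, every estimator $\hat S$, even one that sees the whole of $\hat A_1,\ldots,\hat A_N$, has
\[
\sup\E\big|\hat S-\tau(f(A))\big|\ge\tfrac14\,\omega_f(\sigma/\sqrt N)\,.
\]
\item[(b)] If $\sigma^{-2}\le N\le\sigma^2D$, then the output of Algorithm~\ref{alg:main} with $p=1$, which does not depend on $f$, has
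\[
\sup\E\Big|\int f\,d\hat\psi-\tau(f(A))\Big|\lesssim\omega_f(\sigma/\sqrt N)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta=\sigma/\sqrt N$. For (a), choose $x,y\in[-1,1]$ with $|x-y|\le\delta$ and $|f(x)-f(y)|=\omega_f(\delta)$. Let $A$ be $xI$ or $yI$, and let $\hat A_n=A+\sigma g_nI$ with independent standard Gaussian $g_n$. The Kullback--Leibler divergence between the two laws of the data is $N(x-y)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrate $|\hat S-f(x)|+|\hat S-f(y)|\ge\omega_f(\delta)$ against the minimum of the two densities. This shows that the two expected errors sum to at least $\omega_f(\delta)/2$.

For (b), the assumptions give $\eps+D^{-1/2}\le3\delta$. Since $|f(x)-f(y)|\le\omega_f(\delta)(1+|x-y|/\delta)$ for all $x$ and $y$, the error is at most $\omega_f(\delta)(1+W_1(\hat\psi,\psi)/\delta)$. Now apply Theorem~\ref{thm:main}.
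\end{proof}

Taking $f(\lambda)=\lambda$ in (a) shows that every estimator of $\psi$ has worst-case expected $W_p$ error at least $\frac14\min(2,\sigma/\sqrt N)$, for every $p\ge1$. Suppose that $N\ge\max(\sigma^2,\sigma^{-2})$. Then the minimax rate in $W_1$ is $\sigma/\sqrt N$ whenever $D\ge N/\sigma^2$. For $1<p<2$ the minimax rate in $W_p$ is the same whenever $D\ge\Lambda^2(N/\sigma^2)^p$. When $N<\sigma^{-2}$, the term $1/N$ dominates $\eps$. This term is necessary for sufficiently large matrices even without noise, by the $\Omega(1/\delta)$ lower bound of \citet{musco26} on the number of exact products needed for Wasserstein-1 error $\delta$. None of our proofs uses that bound.

\section{Discussion}

For a large enough matrix, the whole spectral density can be estimated from noisy products at the rate at which one estimates a single noisy number. If the samples are the terms of an empirical Hessian built from independent data, then the work of one full-batch product recovers the population spectrum. Up to a constant, its worst-case Wasserstein-1 accuracy is that of exact diagonalization. Injecting a probe at every step is what allows each sample to contribute to every polynomial order.

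Several questions remain open. We have not determined the minimax rate when the dimension is small compared with $N/\sigma^2$. We do not know whether any logarithm is needed at $p=2$, or what the rate is for $p>2$. Our bounds depend on the largest variance in any direction, while the proof of Proposition~\ref{prop:benchmark} needs only the average over directions, and the two can be very different for Hessians. Finally, we have not optimized the constants or evaluated the estimator empirically.

\end{document}
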